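\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large The Price of Missed Neighbors in\\ Submodular Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large facility location problems are often solved on a nearest neighbor graph, and the known guarantees for this shortcut assume that the graph is exact. Fast searches miss neighbors, however, and a missed neighbor looks like a zero. We ask how good a summary can be found when each neighbor is returned only with probability $p$. Optimizing over the returned graph has approximation ratio $\Theta(p)$. We show that if representatives serve large clusters and different queries err independently, the optimal ratio is $(2-o(1))\sqrt p$ as $p\to0$. It is attained in polynomial time by selecting too many representatives and discarding most of them at random. If the misses within a query are also independent, the optimal ratio is $\sqrt{1-N^{-\Theta(p)}}$, where $N$ is the benefit per representative. Thus the misses are asymptotically free exactly when $p\log N\to\infty$, and in that case we obtain $1-1/e-o(1)$ in polynomial time.
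\end{abstract}

\section{Introduction}

An instance of facility location consists of a set $V$ of $n\ge2$ candidates, a set $I$ of $m$ items, a budget $k\le n$, and a benefit matrix $C\in[0,1]^{I\times V}$. A summary $A\subseteq V$ has value
\[
F(A)=\sum_{i\in I}\max_{v\in A}C_{iv},\qquad F(\emptyset)=0,
\]
and $\OPT$ is the largest value of a summary of size at most $k$. The greedy algorithm has approximation ratio $1-1/e$ \cite{nwf}, and a better constant is NP-hard to achieve \cite{feige}.

When $C$ is too large to compute, one keeps only the largest entries of each row \cite{wei}. Lindgren, Wu and Dimakis \cite{lwd} proved that keeping $t=O(\frac{n}{\alpha k}\log\frac{m}{\alpha k})$ entries per row lowers the optimum by at most a factor $1+\alpha$. They gave a similar bound for keeping the entries above a threshold. They find these entries by locality sensitive hashing (LSH), which they view as a noisy form of thresholding. Their theorems concern the noiseless graph. We ask what the noise costs.

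\begin{definition}
A \emph{search of recall $p$} draws independent random sets $R_i\subseteq V$, one for each row, with $\prob(v\in R_i)=p$ whenever $C_{iv}>0$. The algorithm receives $p$, $k$ and the matrix $\tilde C_{iv}=C_{iv}\one[v\in R_i]$. In general the misses within a row are \emph{correlated}, in an unknown way that may depend on $C$. They are \emph{independent} if all the events $v\in R_i$ are independent. An algorithm has ratio $\rho$ if it returns at most $k$ columns $A$ with $\E F(A)\ge\rho\,\OPT$.
\end{definition}

Here $C$ may itself be the exactly sparsified matrix, in which case our ratios multiply with those of \cite{lwd}. If entries have different known recalls of at least $p$, they can be equalized by discarding returned entries at random.

The usual practice is to optimize $\tilde C$ as though it were $C$. Each row retains its best representative in an optimal summary with probability $p$, so doing this exactly has ratio at least $p$. This is essentially optimal if $C$ has a single nonzero entry. In summarization, however, each representative stands for many items. We express this by the assumption $\OPT\ge kN$ for a large $N$.

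\textbf{Our Contributions:} We determine the best ratio under this assumption.
\begin{itemize}
\item Optimizing $\tilde C$, exactly or greedily, has ratio $O(p)$ however large $N$ is.
\item With correlated misses, a polynomial time algorithm has ratio $(2-o(1))\sqrt p$ as $p\to0$, once $N\ge\mathrm{poly}(1/p)\log n$. No algorithm improves the constant $2$.
\item With independent misses and $N\ge\mathrm{poly}(1/p,\log n)$, the optimal ratio is $\sqrt{1-N^{-\Theta(p)}}$. This is $\Theta(\sqrt{p\log N})$ for small $p\log N$, and $1-N^{-\Theta(p)}$ for large $p\log N$.
\item In the same setting, a polynomial time algorithm has ratio $(1-1/e)\sqrt{1-N^{-\Omega(p)}}$. So the greedy guarantee is recovered in the limit even if almost all neighbors are missed.
\end{itemize}

These results are theoretical, and the constants for independent misses are large. Independence between rows is an idealization, which need not hold when all queries share the same hash tables. Some such assumption is necessary: a search that hides the only nonzero column with probability $1-p$ limits every algorithm to ratio $p+1/n$.

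\section{Related Work}

Coverage problems have small sketches, obtained by sampling rows and truncating long ones \cite{bem,mv}. Cohen \cite{cohen} gives a near-linear greedy algorithm using exact sorted access and a forward search oracle, and Kehne \cite{kehne} bounds the number of complete rows that must be sampled. In these works a sampled row is complete unless the algorithm chooses to shorten it. Committee selection from incomplete or inaccurate ballots \cite{halpern,lindeboom} is closer to our problem. The algorithms there ask sampled voters about the whole current committee, or repeat noisy questions. Neither is possible here. Our setting also differs from optimization with a noisy value oracle \cite{hs}, since misses bias the value of a set by an amount that depends on its unknown redundancy. We know of no earlier guarantee above $p$ in our model.

With independent misses, the expected objective of $\tilde C$ is a geometric voting score, whose coverage was studied by Lackner and Skowron \cite{ls}. Our first algorithm is a local search on an auxiliary objective, as in Filmus and Ward \cite{fw}. Exceeding the budget and then shrinking is a step in the analysis of \cite{lwd}, and we make it a step of the algorithm.

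\subsection{Estimating What Was Not Seen}

Estimating $F(A)$ for one fixed $A$ amounts to counting distinct elements from a sample. Charikar et al.\ \cite{ccmn} showed that counts differing by a factor of order $1/p$ can be indistinguishable. Wu and Yang \cite{wy} used discrete orthogonal polynomials to show that the optimal normalized additive error for a population of size $N$ is $N^{-\Theta(p)}$ when $1/\log N\lesssim p\le1$. We borrow this use of orthogonal polynomials, and we take the generating function method from lossy population recovery \cite{ms,psw}.

The term $N^{-\Theta(p)}$ is therefore familiar. Those results do not give the square root, which arises where estimation fails. Nor do they give an efficient algorithm, because the estimators are not submodular. For that we adapt the privacy analysis of softmax greedy by Gupta et al.\ \cite{gupta} to gains of both signs, and use the principle that privacy prevents overfitting \cite{dwork}.

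\section{Guarantees for Correlated Misses}

For a multiset $B$ of columns and a level $\theta\in(0,1]$, let $j_{i\theta}(B)$ count the members $v$ of $B$ with $C_{iv}\ge\theta$. Let $X_{i\theta}(B)$ count those with $\tilde C_{iv}\ge\theta$. We write $\langle\,\cdot\,\rangle$ for $\sum_i\int_0^1(\cdot)\,d\theta$ and omit the subscripts, so that $F(B)=\langle\one[j(B)\ge1]\rangle$. A sequence of weights $h(0),h(1),\dots$ defines a score and its marginal gains:
\[
\Psi_h(B)=\Big\langle\sum_{0\le x<X(B)}h(x)\Big\rangle,\qquad
\Psi_h(v\mid B)=\big\langle\one[\tilde C_{iv}\ge\theta]\,h(X(B))\big\rangle .
\]
Equivalently, each row gives weight $h(x)$ to the $(x+1)$st largest benefit it observes from $B$.

\begin{theorem}\label{thm:corr}
Let $p\le1/4$ and $0<\eps\le1/5$, and suppose $\OPT/k\ge3\eps^{-3}p^{-3/2}\ln n$. For every search of recall $p$, Algorithm~\ref{alg:local} runs in time $\mathrm{poly}(m,n,1/p,1/\eps)$ and has ratio
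\[
(1-5\eps)\,\frac{2\sqrt p}{(1+2\sqrt p)^2}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The algorithm finds a multiset $B$ of many more than $k$ columns that is locally optimal for linearly decreasing weights. It returns $k$ random members. To see why this helps, suppose that $|B|=gk$ and that the score is the observed coverage. If $B$ truly covers half of what the optimum covers, the sample has value $\Omega(\OPT/g)$. Otherwise some column still has observed gain $\Omega(p\,\OPT/k)$, so $B$ has observed value $\Omega(gp\,\OPT)$. The search has already thinned $B$ at rate $p$, and thinning at the higher rate $1/g$ does about as well or better. The two cases balance at $g=1/\sqrt p$. The linear weights give the sharp constant. The full proof is in Section~\ref{sec:proofs}.
\end{proof}

The usual practice falls short by a factor of order $1/\sqrt p$, because misses make duplicate columns look complementary.

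\begin{proposition}\label{prop:plug}
For every $p$ and $N$ there is an instance with independent misses, $n\le2/p$ and $\OPT\ge kN$ on which both the optimal and the greedy solution for $\tilde C$ have expected value at most $4\,\OPT/\lfloor1/p\rfloor$.
\end{proposition}

The next lower bound shows that Theorem~\ref{thm:corr} is tight as $p\to0$, regardless of running time.

\begin{proposition}\label{prop:corr}
For every $p$, $N$, $\delta>0$ and every algorithm, there are an instance with $n\le p^{-2}$ and $\OPT\ge kN$ and a search of recall $p$ for which $\E F(A)\le\big(2/\sqrt{\lfloor1/p\rfloor}+\delta\big)\OPT$.
\end{proposition}

The example has two summaries that look identical although their values differ by a factor of about $p$. A good summary can thus be found even when two given summaries cannot be compared.

\section{Guarantees for Independent Misses}

With independent misses, the rows that observe several members of $B$ carry information about the rows that observe none. This lets one search imitate the union of $d$ independent searches, at the price of clusters exponentially large in $d$.

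\begin{theorem}\label{thm:ind}
There is a constant $c_0$ with the following property. Let the misses be independent with $p\le1/2$, let $d\ge1$ be an integer, let $0<\eps\le1/6$, and put $q=1-(1-p)^d$. If
\[
\frac{\OPT}{k}\ge c_0\,2^{11d}\Big(\frac{\ln(n/\eps)}{\eps p}\Big)^2,
\]
then each of the following ratios is achievable up to a factor $1-6\eps$:
\begin{enumerate}
\item[(a)] $\sqrt q/(1+2\sqrt q)$, in polynomial time;
\item[(b)] $(1-1/e)\,q$, in polynomial time;
\item[(c)] $q$, by exhaustive search.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A row that is truly covered $j$ times still receives expected weight $w(j)=\E h(\Bin(j,p))$ in the gain of a new column. For the usual objective, $w(j)=(1-p)^j$, which sums to $1/p$. We construct weights $h$ of both signs for which $w(0)=1$, $w\ge0$, and $w$ sums to only $1/q$. The resulting score need not be monotone or submodular, and its gains are meaningful only in expectation. Algorithm~\ref{alg:soft} therefore makes its greedy choices by softmax. The entire run then depends very little on any one row, so the expectations remain valid along it.
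\end{proof}

Taking $d$ proportional to $\log N$ is optimal. Let $\rho^*(p,N)$ be the supremum of the ratios achievable with independent misses and unlimited computation, over the instances with $\OPT\ge kN$ and $\ln n\le N^{1/8}$. The algorithm may know $N$.

\begin{theorem}\label{thm:tight}
There are constants $c_1,c_2,N_0>0$ such that for all $N\ge N_0$ and $N^{-1/8}\le p\le1/2$,
\[
\sqrt{1-N^{-c_1p}}\;\le\;\rho^*(p,N)\;\le\;\sqrt{1-N^{-c_2p}}.
\]
The ratio $(1-1/e)\sqrt{1-N^{-c_1p}}$ is achievable in polynomial time.
\end{theorem}

The hard instances are $0/1$ matrices with $O(p^{-1}\log N)$ ones per row. They are unchanged by thresholding, and by $t$-nearest neighbor sparsification once $t$ exceeds this number, so the loss is due entirely to the misses.

\section{Appendix: Algorithms}

Running times count arithmetic operations on real numbers.

\begin{algorithm}[H]
\begin{algorithmic}
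\State Input: $\tilde C$, $k$, $p$, $\eps$
\State $\rho\gets2\sqrt p$, \ $K\gets\lceil k/(\eps\rho)\rceil$, \ $D\gets\rho K/k$, \ $h(x)\gets\max\{1-x/D,0\}$
\State $B\gets$ any multiset of $K$ columns
\While{replacing one member of $B$ by some column raises $\Psi_h(B)$ by more than $1$}
\State make the replacement
\EndWhile
\State return the set of columns obtained in $k$ independent uniform draws from $B$
\end{algorithmic}
\caption{Local search followed by thinning}\label{alg:local}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}
\State Input: $\tilde C$, $k$, weights $f$, a rate $\eta$, a number of steps $K\ge k$
\State $B_0\gets\emptyset$; the option $\bot$ has gain $0$ and adds no column
\For{$s=1,\dots,K$}
\State draw $v_s\in(V\setminus B_{s-1})\cup\{\bot\}$ with probability proportional to $\exp(\eta\Psi_f(v_s\mid B_{s-1}))$
\State $B_s\gets B_{s-1}\cup(\{v_s\}\cap V)$
\EndFor
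\State return the columns chosen in a uniformly random set of $k$ of the $K$ steps
\end{algorithmic}
\caption{Softmax greedy followed by thinning}\label{alg:soft}
\end{algorithm}

\section{Appendix: Full Proofs}\label{sec:proofs}

Throughout, $O$ is a fixed optimal summary of size $k$, and $F(v\mid B)=F(B\cup\{v\})-F(B)$.

\subsection{Proof of Theorem~\ref{thm:corr}}

\begin{proof}
Since $0\le\Psi_h\le m(D+1)$, there are at most $m(D+1)$ replacements. Let $B$ be the final multiset. The weights are nonincreasing, so for $u\in B$ and $o\in O$,
\[
\Psi_h(o\mid B)\le\Psi_h(o\mid B-u)\le1+\Psi_h(u\mid B-u).
\]
Averaging over $u$ and summing over $o$ gives
\begin{equation}\label{eq:local}
\sum_{o\in O}\Psi_h(o\mid B)\le k+\frac kK\big\langle X(B)\,h(X(B)-1)\big\rangle .
\end{equation}
Let $o_i$ be the best member of $O$ for row $i$, and define
\[
Y(B)=\sum_i\one[o_i\in R_i]\int_0^{C_{io_i}}h(j_{i\theta}(B))\,d\theta,\qquad
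Z(B)=\big\langle\min\{4X(B)/D,1\}\big\rangle .
\]
Since $X\le j$, the left side of \eqref{eq:local} is at least $Y(B)$. Since $D\ge1/\eps$, we have $xh(x-1)\le\min\{x,(D+1)^2/(4D)\}\le(1+\eps)^2\min\{x,D/4\}$ for integers $x\ge0$. Hence
\begin{equation}\label{eq:YZ}
Y(B)\le k+(1+\eps)^2\frac\rho4Z(B).
\end{equation}

Let $\bar Y(B)$ and $\bar Z(B)$ be the means when $B$ is held fixed. Put $s=kj(B)/K$, so that $j(B)/D=s/\rho$. The recall assumption and Jensen's inequality give
\begin{align*}
\bar Y(B)&\ge p\,(\OPT-U/\rho),& U&=\langle\min\{s,\rho\}\rangle,\\
\bar Z(B)&\le U',& U'&=\langle\min\{\rho s,1\}\rangle,
\end{align*}
where the second line uses $4p=\rho^2$. Neither bound uses independence within a row.

Next we account for the dependence of $B$ on the search. For fixed $B$, the variable $Y(B)$ is a sum of independent terms in $[0,1]$. From $e^{\pm\eps x}\le1+(\pm\eps+\eps^2)x$ on $[0,1]$ we get $\E\exp(\pm\eps(Y-\bar Y)-\eps^2\bar Y)\le1$. Sum this over the at most $n^K$ multisets and apply Jensen's inequality. For the random $B$ this yields
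\[
|\E Y(B)-\E\bar Y(B)|\le\eps\E\bar Y(B)+(K\ln n)/\eps,
\]
and the same holds for $Z$. Take expectations in \eqref{eq:YZ} and divide by $p$:
\[
(1-\eps)\OPT\le\frac{(1+\eps)^3}{\rho}\E(U+U')+\frac{k+2(K\ln n)/\eps}{p}.
\]
As $K\le k/(\eps\sqrt p)$, the last term is at most $3k\eps^{-2}p^{-3/2}\ln n\le\eps\,\OPT$. Therefore $\E(U+U')\ge(1-5\eps)\rho\,\OPT$.

Finally, for all $s\ge0$,
\[
\min\{s,\rho\}+\min\{\rho s,1\}\le(1+\rho)^2\frac{s}{1+s}.
\]
Indeed, the right side is concave and increasing, and it agrees with the left side at the breakpoints $0$, $\rho$ and $1/\rho$. The output covers the pair $(i,\theta)$ with probability $1-(1-j/K)^k\ge1-e^{-s}\ge s/(1+s)$. So $\E F(A)\ge\E(U+U')/(1+\rho)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plug}}

\begin{proof}
Let $k=\lfloor1/p\rfloor$. Take $k$ duplicate columns with ones in the same $3M$ rows, and $k$ further columns with ones in $M$ private rows each. After fewer than $k$ choices, the expected observed gain of an unchosen duplicate is at least $3Mp(1-p)^{k-1}\ge(3/e)Mp$. That of any other unchosen column is $Mp$. As $M\to\infty$, with probability tending to one the duplicate wins all of these finitely many comparisons. Greedy then selects only duplicates, and by an exchange so does the exact optimizer. Their true value is $3M$, while $\OPT\ge kM$.
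\end{proof}

\subsection{Proof of Proposition~\ref{prop:corr}}

\begin{proof}
Let $k=\lfloor1/p\rfloor$ and $g=\lceil\sqrt k\rceil$. The matrix is block diagonal, with $g$ blocks of $k$ columns and $M$ independent random rows each. One uniformly random block is good, and the others are bad.

A row of the good block has a single one, in a uniformly random column, and the search returns it with probability $p$. A row of a bad block is all ones with probability $1/k$ and is zero otherwise. On an all-ones row, the search returns one uniformly random entry with probability $kp\le1$, and otherwise returns nothing. This search has recall $p$.

In either kind of block, an observed row equals each unit vector with probability $p/k$ and is zero otherwise. So $A$ is independent of which block is good, and it contains at most $k/g$ good columns in expectation. As $M\to\infty$, every good column and every bad block has value $M/k+o(M)$ with probability tending to one. Hence
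\[
\E F(A)\le(g-1+k/g)M/k+o(M)\le2M/\sqrt k+o(M).
\]
Some realization of $C$ satisfies the same bound, and every realization has $\OPT\ge M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ind}}

We need two lemmas, whose proofs are deferred. One supplies the weights.

\begin{lemma}\label{lem:weights}
Let $p\le1/2$ and $q=1-(1-p)^d$. There are weights $h$, supported on $\{0,\dots,2d-2\}$ and computable in time $\mathrm{poly}(d)$, such that $\sum_x|h(x)|\le36^d$ and $w(j)=\E h(\Bin(j,p))$ satisfies
\[
w(0)=1,\qquad0\le w(j)\le1,\qquad\sum_{j\ge0}w(j)=1/q.
\]
\end{lemma}

The other says that a row can be redrawn after the run with little effect.

\begin{lemma}\label{lem:stable}
Let $\sum_x|f(x)|\le W$, $0<\gamma\le1$, $\ell\ge1$ and $\eta=\gamma/(36W\ell)$. Let $\omega=(v_1,\dots,v_K)$ be the run of Algorithm~\ref{alg:soft}, and let $R_i'$ be a copy of $R_i$ independent of everything else. For every function $\xi$ with $|\xi|\le M$,
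\[
|\E\xi(\omega,R_i)-\E\xi(\omega,R_i')|\le\gamma\E|\xi(\omega,R_i')|+6e^{-\ell}M.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take $h$ from Lemma~\ref{lem:weights}. Put $H=36^d$ and $\Phi(B)=\langle\min\{j(B),1/q\}\rangle$, so that $\Phi\le F/q$. For a fixed set $B$ and $v\notin B$, independence gives
\begin{equation}\label{eq:gain}
\E\Psi_h(v\mid B)=p\,\langle\one[C_{iv}\ge\theta]\,w(j(B))\rangle\ge pF(v\mid B).
\end{equation}
Adding columns one at a time shows that $\E\Psi_h(B)=p\langle\sum_{l<j(B)}w(l)\rangle$. Together with $q\le pd$, this gives
\begin{equation}\label{eq:means}
pF(B)\le\E\Psi_h(B)\le p\Phi(B),\qquad
\E\Psi_{|h|}(B)\le H\langle\min\{pj(B),1\}\rangle\le pdH\Phi(B).
\end{equation}

For (a) and (b), run Algorithm~\ref{alg:soft} with
\[
\gamma=\frac{\eps}{4dH},\quad f=h+2\gamma|h|,\quad W=2H,\quad\ell=\ln\frac{12Hn}{\eps p},\quad\eta=\frac{\gamma}{36W\ell}.
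\]
Then $|f|\le2|h|$ and $1/\eta=288dH^2\ell/\eps$. Since $\ell=O(d\ln(n/\eps)/p)$ and $d^2H^2=O(2^{11d})$, a large enough $c_0$ ensures $\ln(n+1)/\eta\le\eps p\,\OPT/k$.

Fix a step $s$ and a column $o\in O$. Let $S_f$ denote either $\Psi_f(B_s)$ or $\one[o\notin B_s]\Psi_f(o\mid B_s)$. Let $S'_f$ be the same quantity for the same run, evaluated on an independent search. The term of row $i$ is at most $W\max_vC_{iv}$ in absolute value. Also $\sum_i\max_vC_{iv}\le(n/k)\OPT$, as a uniformly random summary shows. Applying Lemma~\ref{lem:stable} to each row and summing gives
\[
|\E S_f-\E S'_f|\le2\gamma\E S'_{|h|}+\eps p\,\OPT/k.
\]
Because $S_f'$ is linear in $f$, it follows that
\begin{equation}\label{eq:transfer}
\E S'_h-\eps p\,\OPT/k\;\le\;\E S_f\;\le\;\E S'_h+4\gamma\E S'_{|h|}+\eps p\,\OPT/k.
\end{equation}
Conditionally on the run, \eqref{eq:gain} and \eqref{eq:means} apply to $S'$. So $\psi_s=\E\Psi_f(B_s)/p$ satisfies
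\begin{equation}\label{eq:sandwich}
\E F(B_s)-\eps\,\OPT\le\psi_s\le(1+\eps)\E\Phi(B_s)+\eps\,\OPT.
\end{equation}
The expected gain of a softmax step is within $\ln(n+1)/\eta$ of the largest available gain. Since $\bot$ is available, the largest gain is at least $\frac1k\sum_{o\in O}\one[o\notin B_s]\Psi_f(o\mid B_s)$. Using \eqref{eq:gain}, \eqref{eq:transfer} and $\sum_{o\in O}F(o\mid B_s)\ge\OPT-F(B_s)$, we obtain
\begin{equation}\label{eq:step}
\psi_{s+1}-\psi_s\ge\frac1k\big((1-2\eps)\OPT-\E F(B_s)\big).
\end{equation}

\emph{Part (a).} Put $G=1/\sqrt q$, $K=\lceil Gk\rceil$ and $g=K/k\in[G,G+1]$. Sum \eqref{eq:step} over all steps, and use $F(B_s)\le F(B_K)$ and \eqref{eq:sandwich}. The result is
\[
(1-4\eps)\OPT\le\E\big[F(B_K)+\Phi(B_K)/g\big].
\]
A pair $(i,\theta)$ with $j=j_{i\theta}(B_K)\ge1$ contributes $1+\min\{j,G^2\}/g$ to the bracket. The output covers it with probability at least $1-(1-1/g)^j\ge j/(j+g-1)$. It thus suffices to show that
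\[
\Big(1+\frac{\min\{j,G^2\}}g\Big)\Big(1+\frac{g-1}j\Big)\le G+2.
\]
The left side is convex in $j$ on $[1,G^2]$ and nonincreasing afterwards. At $j=1$ it equals $g+1\le G+2$. At $j=G^2$ it equals $2+(G^2-1)/g+(g-1)/G^2\le G+2$.

\emph{Part (b).} Take $K=k$, so that the output is $B_k$. By \eqref{eq:sandwich} and \eqref{eq:step}, $\psi_{s+1}-\psi_s\ge((1-3\eps)\OPT-\psi_s)/k$. Since $\psi_0=0$, we get $\psi_k\ge(1-1/e)(1-3\eps)\OPT$. The upper bound in \eqref{eq:sandwich} and $F\ge q\Phi$ now give $\E F(B_k)\ge(1-6\eps)(1-1/e)q\,\OPT$.

\emph{Part (c).} Return the set of size $k$ that maximizes $\Psi_h$. For a fixed such set $B$, the term of row $i$ is at most $H\max_{v\in B}C_{iv}$ in absolute value. The squares of these bounds sum to at most $H^2\OPT$. By Hoeffding's lemma and the subgaussian maximal inequality,
\[
\E\max_{|B|=k}|\Psi_h(B)-\E\Psi_h(B)|\le H\sqrt{2\,\OPT\ln(2n^k)}\le\eps p\,\OPT.
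\]
Comparing the output with $O$ through \eqref{eq:means} gives $\E\Phi(A)\ge(1-2\eps)\OPT$, and $F\ge q\Phi$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

Write $y=p\ln N$. All estimates assume that $N_0$ is large.

\begin{proof}[Proof of the guarantees]
Take $d=\lfloor(\log_2N)/100\rfloor$ and $\eps=N^{-1/100}$. The bound required in Theorem~\ref{thm:ind} is at most $4c_0N^{0.63}\le N$, and both $1-q$ and $\eps$ are at most $e^{-y/100}$. If $y\ge600$, then
\[
(1-6\eps)^2q^2\ge1-14e^{-y/100}\ge1-e^{-y/200},
\]
and we use parts (b) and (c). If $y<600$, the square of the ratio in part (a) is at least $(1-e^{-y/100})/36\ge c_1y\ge1-e^{-c_1y}$ for a small constant $c_1\le1/200$.
\end{proof}

For the lower bound we need two kinds of rows that look alike after independent misses.

\begin{lemma}\label{lem:match}
Let $p\le1/4$, let $d\ge1$ be an integer, and put $\beta=\pi((1-p)^{-d}-1)$. There are reals $\nu_1=1,\nu_2,\nu_3,\dots$ such that
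\[
\sum_{j\ge2}|\nu_j|(1-p)^{-(j-1)/2}\le\beta,\qquad
\sum_{x\ge1}\Big|\sum_{j\ge1}\nu_j\prob(\Bin(j,p)=x)\Big|\le(4/5)^d.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound]
Fix an algorithm with ratio $\rho$. Suppose first that $p>1/400$. Take $k=1$ and $n=2$, with $\lceil N\rceil$ rows equal to $(1,1)$ and one row equal to a random unit vector. The last row is missed with probability at least $1/2$, so the algorithm errs with probability at least $1/4$. Thus $\rho^2\le\rho\le1-\frac1{4(N+2)}\le1-N^{-800p}$.

Now let $p\le1/400$. Apply Lemma~\ref{lem:match} with $d=\lceil100\ln N\rceil$, and set
\[
Q=1+\beta,\quad J=\lceil50p^{-1}\ln N\rceil,\quad k=\max\{J,\lceil8Q\rceil\},\quad M=\lceil N^{10}\rceil,\quad\Lambda=M/Q.
\]
We have $1/N\le\beta\le\pi(e^{202y}-1)$, $Q\le\pi e^{202y}\le N$, and $k\le9N$.

A block has $k$ columns and $M$ independent rows. For $1\le j\le J$, a row is the indicator of a uniformly random $j$-subset with probability $\max\{\nu_j,0\}/Q$ if the block is good, and $\max\{-\nu_j,0\}/Q$ if it is bad. Otherwise the row is zero. In expectation a good block has $\Lambda$ rows with a single one, a bad block has none, and either has at most $\beta\Lambda$ other nonzero rows. Let $\bar F$ be the mean of $F$ given the types of the blocks. We record three facts.
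\begin{enumerate}
\item Given its number of ones, an observed row is uniformly distributed. By Lemma~\ref{lem:match}, the total variation distance between the observations of a good block and a bad block is therefore at most $M((4/5)^d+(1-p)^{J/2})\le N^{-11}$.
\item By Hoeffding's lemma, the expected maximum of $|F-\bar F|$ over the subsets of one block is at most $\sqrt{Mk}\le N^6$.
\item The instances below have $\ln n\le N^{1/8}$. So each realization satisfies $\E F(A)\ge\rho\,\OPT-kN$, whether or not $\OPT\ge kN$.
\end{enumerate}

\emph{Many blocks.} Suppose $\beta\le1$. Take $g=\lceil\beta^{-1/2}\rceil\le N$ disjoint blocks, of which a uniformly random one is good. Then $\E\OPT\ge\Lambda$. If $A$ contains a fraction $z$ of the good columns, then $\bar F(A)\le\Lambda(g\beta+z)$. Comparing with the instance in which all blocks are bad gives $\E z\le1/g+N^{-11}$. Hence
\[
\rho\Lambda\le\Lambda(3\sqrt\beta+N^{-11})+N^7+9N^2.
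\]
Since $\Lambda\sqrt\beta\ge N^{9.5}/2$, we conclude that
\begin{equation}\label{eq:small}
\rho\le4\sqrt\beta\qquad\text{when }\beta\le1.
\end{equation}

\emph{One block.} For any $\beta$, take one block whose type is a fair coin. Add $k$ outside columns, each with ones in $\lfloor\Lambda/(2k)\rfloor$ private rows. Let $T\le M$ be the value under $\bar F$ of the whole block. If $A$ omits a fraction $z$ of the block's columns, it contains at most $zk$ outside columns. Then $\bar F(A)\le T-\Lambda z/2$ if the block is good, and $\bar F(A)\le T+\Lambda z/2$ if it is bad. The two conditional means of $z$ differ by at most $N^{-11}$, so $\E F(A)\le\E T+2N^6$.

A solver that knew the type could do better. For a bad block, choose a multiple $z$ of $1/k$ in $[\frac1{8Q},\frac1{4Q}]$, and trade $zk$ block columns for outside columns. Each nonzero row of the block has at least two ones, so it is lost with probability at most $z^2$. The expected gain is at least $\Lambda(z/2-\beta z^2)-k\ge\Lambda/(32Q)-k$. Thus $\E\OPT\ge\E T+\Delta-k$, where $\Delta=M/(64Q^2)\ge N^8/64$. It follows that $\rho(\E T+\Delta)\le\E T+\Delta/2$. Since $\E T+\Delta\le2M$,
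\begin{equation}\label{eq:large}
\rho\le1-\frac1{256Q^2}.
\end{equation}

For $y$ below a small constant $y_0$, inequality \eqref{eq:small} gives $\rho^2\le16\pi(e^{202y}-1)\le1-e^{-c_2y}$ with a suitable constant $c_2$. For $y\ge y_0$, inequality \eqref{eq:large} gives $\rho^2\le1-e^{-404y}/(256\pi^2)\le1-e^{-c_2y}$ after increasing $c_2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

The sequence $w$ will be $(1-p)^j$ times the square of a normalized kernel of Meixner polynomials. We derive the needed facts directly.

\begin{proof}
Let $r=\sqrt{1-p}$ and
\[
\chi(z)=\frac{r-z}{1-rz}=r-\frac{pz}{1-rz},
\]
which has modulus one on the unit circle. Define $a_j$ by $\sum_ja_jz^j=(1-r^d\chi(z)^d)/q$, and let $w(j)=a_j^2$. Then $a_0=1$, and Parseval's identity gives $\sum_ja_j^2=(1-2r^{2d}+r^{2d})/q^2=1/q$.

To bound $|a_j|$, let $\lambda_{uj}$ be the coefficient of $z^j$ in $\chi(z)^u/(1-rz)$. The binomial theorem gives
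\begin{equation}\label{eq:meixner}
\lambda_{uj}=r^{u+j}\sum_l\binom ul\binom jl\Big(-\frac p{r^2}\Big)^l .
\end{equation}
We claim that $|\lambda_{uj}|\le1$. This is clear if $uj=0$. Otherwise, \eqref{eq:meixner} is also the coefficient of $x^uy^j$ in $(rx+\sqrt p\,y)^u(ry-\sqrt p\,x)^j$. On the torus $|x|^2=u$, $|y|^2=j$, the squared moduli of the two linear forms sum to $u+j$. By the weighted AM--GM inequality, the product has modulus at most $u^{u/2}j^{j/2}=|x|^u|y|^j$ there. Cauchy's estimate proves the claim.

Since $\chi'=-p/(1-rz)^2$, differentiation gives
\[
\sum_{j\ge1}ja_jz^{j-1}=\frac{dpr^d}q\cdot\frac1{1-rz}\cdot\frac{\chi(z)^{d-1}}{1-rz}.
\]
The coefficient of $z^{j-1}$ in the product of the last two factors is a sum of $j$ terms of modulus at most one. So $|a_j|\le dpr^d/q$. This is at most one, because $q/p=\sum_{u<d}r^{2u}\ge dr^{d-1}$ by AM--GM.

It remains to find $h$. From $1-r\chi=p/(1-rz)$ we get $a_j=\frac pq\sum_{u<d}r^u\lambda_{uj}$. By \eqref{eq:meixner},
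\[
a_j=r^j\sum_{L\subseteq[j]}\alpha_{|L|}\Big(\frac p{r^2}\Big)^{|L|},\qquad
\alpha_l=(-1)^l\,\frac pq\sum_{u<d}r^{2u}\binom ul .
\]
Here $|\alpha_l|\le2^d$, and $\alpha_l=0$ for $l\ge d$. Square the formula for $a_j$ and group the pairs $L,L'$ by their union. This gives $w(j)=\sum_x\binom jxp^x(1-p)^{j-x}h(x)$ with
\[
h(x)=\sum_{L\cup L'=[x]}\alpha_{|L|}\alpha_{|L'|}\Big(\frac p{1-p}\Big)^{|L\cap L'|}.
\]
This vanishes for $x>2d-2$. Since $p\le1/2$, we have $|h(x)|\le3^x4^d$, and so $\sum_x|h(x)|\le36^d$. Grouping the terms by $|L|$ and $|L'|$ computes $h$ in time $\mathrm{poly}(d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
Fix the outcome of the search. We compare the law of $\omega$ with the law of the run $\omega^-$ obtained when row $i$ is deleted. Let $\delta_s(v)$ be the term of row $i$ in $\Psi_f(v\mid B_{s-1})$. At each level $\theta$, each weight $f(x)$ is collected at most once. So every possible run satisfies $\sum_s|\delta_s(v_s)|\le W$.

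Work under either of the two laws. Let $\E_s$ be the expectation given the first $s-1$ choices, and put $b_s=\E_s|\delta_s(v_s)|$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_se^{-|\delta_s(v_s)|/W}\le e^{-b_s/(2W)}$. Iterating over the steps gives
\[
\E\exp\Big(\sum_s\frac{b_s}{2W}-\sum_s\frac{|\delta_s(v_s)|}W\Big)\le1.
\]
Hence $\E\exp(\sum_sb_s/(2W))\le e$. By Markov's inequality, $\sum_sb_s\le2W(1+\ell)$ except with probability $e^{-\ell}$. When this bound holds, the likelihood ratio of the chosen law to the other one is
\[
\prod_se^{\pm\eta\delta_s(v_s)}\,\E_se^{\mp\eta\delta_s(v_s)}
\le\exp\Big(\eta W+2\eta\sum_sb_s\Big)\le e^{\eta W(5+4\ell)}\le e^{\gamma/4}.
\]
The upper signs are for the law of $\omega$, and we used $e^x\le1+2x$ on $[0,1]$. So the expectation of a $[0,M]$-valued function of the run under either law is at most $e^{\gamma/4}$ times its expectation under the other, plus $e^{-\ell}M$.

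Now let $\xi\ge0$, and average over the search and $R_i'$. The run $\omega^-$ is independent of $R_i$ and $R_i'$, so $\E\xi(\omega^-,R_i)=\E\xi(\omega^-,R_i')$. Passing through this common value shows that each of $\E\xi(\omega,R_i)$ and $\E\xi(\omega,R_i')$ is at most $e^{\gamma/2}\le1+\gamma$ times the other, plus $3e^{-\ell}M$. They therefore differ by at most $\gamma\E\xi(\omega,R_i')+3e^{-\ell}M$. For general $\xi$, apply this to its positive and negative parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

\begin{proof}
With $r$ and $\chi$ as in the proof of Lemma~\ref{lem:weights}, define
\[
u(z)=\frac{1-z}{1-r^2z},\qquad\kappa(z)=1-u(z)^d=\sum_{a\ge1}\kappa_az^a,\qquad
\nu(z)=\int_0^z\big(1-\kappa(\zeta)^2\big)\,d\zeta=\sum_{j\ge1}\nu_jz^j.
\]
These functions are analytic for $|z|<r^{-2}$, and $\nu_1=1$. Since $u(z/r)=\chi(z)/r$, Parseval's identity gives $\sum_a\kappa_a^2r^{-2a}=r^{-2d}-1$. Hilbert's inequality states that $\sum_{a,b\ge1}x_ax_b/(a+b)\le\pi\sum_ax_a^2$. It yields the first claim:
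\[
\sum_{j\ge2}|\nu_j|r^{-(j-1)}\le\sum_{a,b\ge1}\frac{|\kappa_a|r^{-a}\,|\kappa_b|r^{-b}}{a+b+1}\le\beta.
\]

The inner sum in the second claim is the coefficient $\tilde\nu_x$ of $z^x$ in $\tilde\nu(z)=\nu(1-p+pz)$. For $|z|<1$,
\[
\operatorname{Re}\frac1{u(1-p+pz)}=1-p+\operatorname{Re}\frac1{1-z}\ge\frac54 .
\]
As $\nu'=2u^d-u^{2d}$, it follows that $|\tilde\nu'|\le3p(4/5)^d$ on the unit disk. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_{x\ge1}|\tilde\nu_x|\le\frac\pi{\sqrt6}\Big(\sum_{x\ge1}x^2\tilde\nu_x^2\Big)^{1/2}\le\frac{3\pi p}{\sqrt6}\,(4/5)^d\le(4/5)^d.\qedhere
\]
\end{proof}

\end{document}
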